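# Optimistic Bayesian Optimization with Many Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In *decoupled* constrained Bayesian optimization, each query evaluates either the objective function or one of $m$ constraints. Nguyen et al. (2024) bound the regret of $T$ such queries by $\tilde O(\sqrt{mT\gamma_T})$, where $\gamma_T$ is the maximum information gain. We remove $m$ from the leading term for functions of bounded norm in a Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) in $d$ dimensions. No prior, independence or strict feasibility is assumed. For $\nu\le2$ and all $m\le T$, we show that the minimax regret is, up to logarithmic factors,
$$T^{\frac{\nu+d}{2\nu+d}}+\min\Big\{\sqrt m\,T^{\frac{2\nu+3d}{4\nu+4d}},\ m^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\Big\}.$$
For every $\nu$ and $d$, we also find the largest exponent $\alpha$ for which $T^\alpha$ constraints leave the unconstrained regret rate unchanged. The algorithm predicts the violated constraint with a coarse model and audits that model at random.

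## 1 Introduction

*Bayesian optimization* (BO) maximizes an expensive function from noisy evaluations. Its regret is usually expressed through the maximum information gain $\gamma_T$ of a kernel, either under a *Gaussian process* (GP) prior or under a bound on the RKHS norm (Srinivas et al., 2010). For the Matérn-$\nu$ kernel, $\gamma_T$ has order $T^{d/(2\nu+d)}$, and the minimax regret over an RKHS ball is $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ (Valko et al., 2013; Scarlett et al., 2017; Ma and Scarlett, 2026).

With black-box constraints, Lu and Paulson (2022) and Xu et al. (2023) analyse *coupled* queries, which evaluate all functions at once. *Decoupled* queries evaluate one function at a time. They were introduced by Gelbart et al. (2014) and have been treated by entropy search (Hernández-Lobato et al., 2016) and the knowledge gradient (Wang Lin et al., 2025). For their decoupled algorithm UCB-D, Nguyen et al. (2024, Theorem 3.3) prove
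$$R_T=O\big(\sqrt{(m+1)T\beta_T\gamma_T}\big)\tag{1}$$
with high probability, where $\beta_T$ is a confidence parameter. Their proof passes through the sum of the information gains of the individual functions, a quantity also used by Zhang et al. (2023, App. B). For Matérn kernels, keeping this sum gives
$$R_T=\tilde O\big(m^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\big),\tag{2}$$
the best worst-case dependence on $m$ that we know of in the literature.

However, (2) is also the rate of running an optimal unconstrained method for $T/(m+1)$ rounds and paying for all functions in each round. It therefore shows no benefit from decoupling. One violated constraint suffices to reject an input, but it must first be found. Cai and Kandasamy (2025) study this issue for finitely many unrelated arms. They are optimal as the error probability tends to zero, and they leave a lower bound on the cost of the search open.

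In this paper, we show that the search can be carried out at a much coarser spatial scale than the optimization. Sec. 2 states the problem. Sec. 3 presents the algorithm and Theorem 3.3, whose leading term is free of $m$. Up to logarithms, the bound never exceeds (2), and it is polynomially smaller when $m=T^\alpha$ with $0<\alpha<d/(2\nu+2d)$. For example, with $\nu=3/2$ and $d=3$, bound (1) is $\sqrt m\,T^{3/4}$ and bound (2) is $m^{1/4}T^{3/4}$, while ours is at most $T^{3/4}+\sqrt m\,T^{2/3}$. Sec. 3.3 gives lower bounds, and Sec. 3.4 gives an estimator of the optimal solution.

Several ingredients are borrowed. The optimistic input rule is that of Xu et al. (2023) and Nguyen et al. (2024), applied to local polynomial models as in Liu et al. (2021). Separating search from verification appears in Karnin (2016), and random audits come from label-efficient prediction (Cesa-Bianchi et al., 2005). The adaptive partitions are those of Birman and Solomyak (1967). App. C adapts the polytope approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975), and the polynomial approximation method of Yomdin (1983).

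## 2 Decoupled Constrained Optimization and Regret Definition

Let $\mathcal X\subseteq[0,1]^d$ be compact, possibly finite. There is an objective function $f$ and a set $\mathcal C$ of $m\ge1$ constraints with known thresholds $\lambda_c$. Write $\mathcal F\triangleq\{f\}\cup\mathcal C$ and $g_c\triangleq\lambda_c-c$. An input $x\in\mathcal X$ is feasible if $g_c(x)\le0$ for all $c$. We assume that a feasible input exists, and let $x^*$ maximize $f$ among feasible inputs. At time $t$, the learner chooses an *input query* $x_t\in\mathcal X$ and a *function query* $h_t\in\mathcal F$. It observes $h_t(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

**Function class.** The Matérn-$\nu$ RKHS on $\mathbb R^d$ is the Sobolev space $H^s(\mathbb R^d)$ with $s\triangleq\nu+d/2$, up to equivalence of norms (Wendland, 2005, Corollary 10.13). We assume that each $h\in\mathcal F$ extends to $\mathbb R^d$ with $\|h\|_{H^s}\le B$. We rescale the outputs so that this implies $\|h\|_\infty\le1$. The positive numbers $\nu,B,\sigma$ are known.

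**Regrets.** We use the regret of Nguyen et al. (2024):
$$r(x)\triangleq\max\Big\{0,\ f(x^*)-f(x),\ \max_{c\in\mathcal C}g_c(x)\Big\},\qquad R_T\triangleq\sum_{t=1}^Tr(x_t).$$
Feasibility implies $\lambda_c\le 1$, so $r\le2$. Let $R^*_{T,m}$ denote the minimax value of $\mathbb E R_T$ over the above instances when $\mathcal X=[0,1]^d$. Constants depend only on $d,\nu,B,\sigma$, and a tilde hides powers of $\log(emT/\delta)$, where $\delta$ is the failure probability.

**Remark 2.1** (Relation to the GP prior). Nguyen et al. (2024) draw the functions from GP priors. Their proof uses the prior only through confidence intervals, so it transfers to RKHS balls with a larger $\beta_T$. Our comparisons grant it the smaller, logarithmic $\beta_T$. Matérn sample paths lie outside the corresponding RKHS, so our results concern the prior-free problem and make no claim under their prior.

## 3 Optimistic Bayesian Optimization with Audited Predictions

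Let $\Pi$ be the space of polynomials of degree less than $s$, and let $q\triangleq\dim\Pi$. A *dyadic number* is $2^{-k}$ for an integer $k\ge0$. For a closed dyadic cube $Q\subseteq[0,1]^d$, let $\|\cdot\|_Q$ be the supremum norm on $Q$, and let $E_Q(\psi)\triangleq\min_{p\in\Pi}\|\psi-p\|_Q$. App. A derives the following standard facts.

**Lemma 3.1.** *(i) Let $d/2<s'\le s$ and $\eta>0$, and let $\psi_1,\dots,\psi_k$ have $H^{s'}$ norm at most $B$. The number of dyadic cubes, of all sizes, with $\max_iE_Q(\psi_i)>\eta$ is $O(1+(k/\eta^2)^{d/(2s')})$.*

*(ii) There is a constant $A\ge1$ such that $E_Q(h)\le A\ell^\nu$ for all $h\in\mathcal F$ and all dyadic cubes of side $\ell$. If $\nu\le2$, then for each $\ell\le1$ there is also a smooth $\tilde h$ with $\|h-\tilde h\|_\infty\le A\ell^\nu$ whose gradient and Hessian have norm at most $A\ell^{\nu-2}\log(e/\ell)$ everywhere.*

Fix a horizon $T$ and a target accuracy $\epsilon=2^{-J}$. The *levels* are $\Delta\in\{1,\frac12,\dots,\epsilon\}$. Set
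$$a\triangleq12q+1,\quad b\triangleq2a+3,\quad\kappa\triangleq4b+6,\quad\tau\triangleq\kappa+b+a+2,\quad n_0\triangleq\lceil q\log_2(3/\epsilon)\rceil.$$
To *measure* $h(x)$ at level $\Delta$ is to average $n_\Delta\triangleq\lceil\beta/\Delta^2\rceil$ fresh queries, where
$$\beta\triangleq\max\big\{1,\ 2\sigma^2\log\big(4(T+(m+1)(J+1)^2)/\delta\big)\big\}.$$

A *version space* on $Q$ starts as $V=\{p\in\Pi:\|p\|_Q\le3\}$. A *cut* by a level-$\Delta$ measurement $y$ at $x\in Q$ keeps those $p\in V$ with $|p(x)-y|\le3\Delta$. The cut is *deep* for $h$ if, just before it, some $p\in V$ has $|p(x)-h(x)|\ge a\Delta$. App. A also proves the next lemma.

**Lemma 3.2.** *Let $\epsilon\le\eta\le1$, $\|h\|_Q\le1$ and $E_Q(h)\le\eta$. Suppose that every cut has $\Delta\ge\eta$ and $|y-h(x)|\le\Delta$. Then $V$ always contains a best approximation $p_h$ of $h$ on $Q$, and at most $n_0$ cuts are deep for $h$.*

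### 3.1 Input Query

Let $w$ be the largest dyadic number with $Aw^\nu\log(e/w)\le\epsilon$, so that $1/w=\tilde O(\epsilon^{-1/\nu})$. The dyadic cubes of side $w$ are called *cells*. For each cell $P$ and each $h\in\mathcal F$, we keep a version space $V_{h,P}$ and the upper confidence bound $u_{h,P}(x)\triangleq\epsilon+\max_{p\in V_{h,P}}p(x)$. The input query is
$$(P,x)\in\arg\max\big\{u_{f,P}(x):\ x\in P\cap\mathcal X,\ u_{c,P}(x)\ge\lambda_c\ \forall c\in\mathcal C\big\}.\tag{3}$$
If (3) is ever undefined, the remaining queries are arbitrary. This happens only after an inaccurate measurement.

### 3.2 Function Query

Learning all $m$ constraints in every cell would lead to (2). We avoid this with predictors and working sets.

**Predictors.** Each level $\Delta$ has its own predictor. It keeps a partition of $[0,1]^d$ into dyadic cubes called *leaves*, initially a single cube. Each leaf has one version space per constraint, separate from the spaces $V_{h,P}$. To predict at $x$, a fixed rule selects a leaf containing $x$ and a polynomial $p$ from its version space for $c$. The prediction is $\hat c^\Delta(x)\triangleq p(x)$, or $0$ if that space is empty.

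A *report* consists of level-$\Delta$ measurements of all constraints at $x$, and it cuts all $m$ version spaces of the selected leaf. After $n_0+1$ reports, the leaf is replaced by its $2^d$ children, which get fresh version spaces.

**Working sets.** Each cell $P$ has a set $W_P\subseteq\mathcal C$, initially empty, of the constraints already tested there. Its members receive a bonus, so a new constraint is used only if it appears substantially more violated.

---

**Algorithm 1** UCB-A

1. **repeat** the following *episode* until $T$ queries have been made:
2. &emsp;Choose $(P,x)$ by (3).
3. &emsp;**for** $\Delta=1,\frac12,\dots,\epsilon$, perform the *step* in lines 4–6:
4. &emsp;&emsp;**Audit.** With probability $\pi_\Delta\triangleq\min\{1,\Delta/(m\epsilon)\}$, do the following for $\Delta'=1,\frac12,\dots,\Delta$. Measure every $c(x)$ at level $\Delta'$, obtaining $y_c$. If $\max_c|y_c-\hat c^{\Delta'}(x)|>(b-1)\Delta'$, report to the level-$\Delta'$ predictor and end the episode.
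5. &emsp;&emsp;**Constraint test.** Let $\hat g_c=\lambda_c-\hat c^\Delta(x)$. If $\max_c\hat g_c>\tau\Delta$, then choose $c$ maximizing $\hat g_c+\kappa\Delta\mathbb 1_{c\in W_P}$, add it to $W_P$, measure $c(x)$ at level $\Delta$, cut $V_{c,P}$, and end the episode.
6. &emsp;&emsp;**Objective test.** Measure $f(x)$ at level $\Delta$, obtaining $y$. If $u_{f,P}(x)-y>\tau\Delta$, cut $V_{f,P}$ and end the episode.

---

A wrong prediction may waste queries, but it never invalidates the bounds $u_{h,P}$. To state the guarantee, put $\theta\triangleq d/(2\nu+d-4)\in(0,1)$ when $\nu>2$, and define
$$\epsilon_0\triangleq T^{-\frac{\nu}{2\nu+d}},\qquad\epsilon_1\triangleq\min\Big\{\sqrt m\,T^{-\frac{2\nu+d}{4\nu+4d}},\Big(\frac mT\Big)^{\frac{\nu}{2\nu+d}}\Big\},\qquad\epsilon_2\triangleq\mathbb 1_{\nu>2}\Big(\frac mT\Big)^{\frac{\nu}{2\nu+d-\theta}}.$$
For horizon $T$, we take $\epsilon$ to be the smallest dyadic number that is at least $\min\{1,\max_i\epsilon_i\}$. Apps. B and C prove the main result.

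**Theorem 3.3.** *Let $\delta\in(0,1)$. Run Algorithm 1 afresh with horizon $2^k$ and failure probability $\delta/2^{k+1}$ for $k=0,1,2,\dots$. There is a constant $C$ such that, on every instance,*
$$\Pr\Big\{R_T\le C\log^C(emT/\delta)\;T(\epsilon_0+\epsilon_1+\epsilon_2)\quad\forall T\ge1\Big\}\ge1-\delta.$$

The term $T\epsilon_0$ is the unconstrained rate. The two terms that involve $m$ have strictly smaller order in $T$.

### 3.3 Function Query from a Minimax Perspective

The term $T\epsilon_1$ is the cost of finding which constraint is violated where. The term $T\epsilon_2$ arises because a smooth constraint can be violated on a strip much thinner than a cell. App. D shows that both effects occur for every algorithm.

**Theorem 3.4.** *(i) For $1\le m\le T$, we have $R^*_{T,m}=\Omega\big(T\epsilon_0+T\epsilon_1/\sqrt{\log(4m)}\big)$.*

*(ii) If $\nu>2$ and $\alpha>\theta/(2\nu+d)$, there is $\zeta>0$ such that $R^*_{T,\lceil T^\alpha\rceil}=\Omega(T^{1+\zeta}\epsilon_0)$ as $T\to\infty$.*

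Let $\theta_0\triangleq d^2/(2\nu+2d)$. App. E combines the two theorems.

**Corollary 3.5.** *(a) Suppose that $\nu\le2$, or $d=1$, or $d=2$ and $\nu\le4$, or $d=3$ and $\nu\le9/4$. Then*
$$R^*_{T,m}=\begin{cases}\tilde\Theta\big(T^{\frac{\nu+d}{2\nu+d}}\big)&\text{if }1\le m\le T^{\frac{\theta_0}{2\nu+d}},\\[2pt] \tilde\Theta\big(\sqrt m\,T^{\frac{2\nu+3d}{4\nu+4d}}\big)&\text{if }T^{\frac{\theta_0}{2\nu+d}}\le m\le T^{\frac d{2\nu+2d}},\\[2pt] \tilde\Theta\big(m^{\frac\nu{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}\big)&\text{if }T^{\frac d{2\nu+2d}}\le m\le T.\end{cases}$$
*The last line holds for all $\nu$ and $d$.*

*(b) For all $\nu$, $d$ and $\alpha\in[0,1]$, we have $R^*_{T,\lceil T^\alpha\rceil}=\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ if and only if $\alpha\le\alpha^*$. Here $\alpha^*\triangleq\theta_0/(2\nu+d)$ for $\nu\le2$, and $\alpha^*\triangleq\min\{\theta_0,\theta\}/(2\nu+d)$ for $\nu>2$.*

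**Remark 3.6** (Where the gain comes from). An RKHS function cannot attain its worst local approximation error in many places at once, and Lemma 3.1(i) quantifies this. A Hölder function can. Indeed, the Hölder norm of the constraints in App. D.1 is $O(\epsilon\ell^{-\nu})$ however many bumps they contain. Over a Hölder ball, that construction therefore gives a lower bound matching (2) for every $m\le T$. Theorem 3.3 thus cannot follow from the Hölder embedding of the RKHS alone.

### 3.4 Estimator of the Optimal Solution

An input $\tilde x$ drawn uniformly from $x_1,\dots,x_T$ has $\mathbb E r(\tilde x)=\mathbb ER_T/T$. For $\nu\le2$, Theorem 3.3 therefore gives expected regret at most $\epsilon$ after
$$\tilde O\Big(\epsilon^{-2-d/\nu}+(m/\epsilon^2)^{\frac{2\nu+2d}{2\nu+d}}\Big)$$
queries. The corresponding number from (2) is $\tilde O(m\epsilon^{-2-d/\nu})$.

## 4 Conclusion

On Matérn RKHS balls, decoupled queries accommodate polynomially many unknown constraints at the unconstrained regret rate, and we have determined the exact exponent. One polynomial gap remains: when $\nu>2$ and $\theta<\theta_0$, our bounds need not match for $T^{\alpha^*}<m<T^{d/(2\nu+2d)}$. We have not optimized constants or logarithmic factors, and we make no claim about empirical performance.

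## A Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** We use the Bramble–Hilbert lemma for integer and fractional orders (Dupont and Scott, 1980). On the unit cube, it bounds the $H^{s'}$ distance from $\psi$ to the polynomials of degree less than $s'$ by a constant times the top-order seminorm $|\psi|_{H^{s'}}$. By Sobolev embedding and scaling, $E_Q(\psi)^2=O(\ell^{2s'-d}|\psi|^2_{H^{s'}(Q)})$ on a cube of side $\ell$. Squared seminorms are superadditive over cubes with disjoint interiors, so
$$\sum_{Q\text{ of side }\ell}E_Q(\psi)^2=O\big(\ell^{2s'-d}\|\psi\|_{H^{s'}}^2\big).$$
Hence $O(\min\{\ell^{-d},k\ell^{2s'-d}/\eta^2\})$ cubes of side $\ell$ are counted in (i). Summing the two geometric series over dyadic $\ell$ proves (i).

The display with $s'=s$ gives the first claim of (ii). For the second, obtain $\tilde h$ by restricting the Fourier transform of $h$ to $|\xi|\le1/\ell$. By Cauchy–Schwarz,
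$$\|h-\tilde h\|_\infty^2=O\Big(\int_{|\xi|>1/\ell}|\xi|^{-2s}d\xi\Big)=O(\ell^{2\nu}).$$
Likewise, for $\nu\le2$, the squared norms of the gradient and Hessian of $\tilde h$ are
$$O\Big(\int_{|\xi|\le1/\ell}(1+|\xi|^2)^{2-s}d\xi\Big)=O\big(\ell^{2\nu-4}\log(e/\ell)\big).\qquad\square$$

**Lemma 3.2.** If $\|p-p_h\|_Q\le\eta$, then $\|p\|_Q\le3$, and $|p(x)-y|\le2\eta+\Delta\le3\Delta$ at every cut. So $V$ retains $p_h$ and at least a fraction $(\epsilon/3)^q$ of its initial volume.

Before a deep cut, the linear functional $p\mapsto p(x)$ has a range of length at least $(a-1)\Delta=12q\Delta$ on the convex body $V$. Let $S(t)$ be the volume of the section $\{p\in V:p(x)=t\}$, normalized so that $\operatorname{vol}V=\int S(t)\,dt$. Joining a section to a maximizer and a minimizer of the functional gives two cones inside $V$. Hence $\operatorname{vol}V\ge12q\Delta\,S(t)/q=12\Delta S(t)$ for all $t$. The cut keeps an interval of $t$ of length $6\Delta$, so it keeps at most half the volume. This can happen at most $n_0$ times. $\square$

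## B Proof of Theorem 3.3

Consider one run with horizon $T$. If $m>T$, then $\epsilon_1\ge1$ and $R_T\le2T$ suffices. So let $m\le T$, in which case $\max_i\epsilon_i\le1$. We let the last episode run to completion, which can only increase the regret.

Predictions change only at the end of an episode. Call the level-$\Delta$ prediction at $x$ *wrong* if $\max_c|\hat c^\Delta(x)-c(x)|>b\Delta$, and *right* otherwise. A step is wrong if the prediction of its level is wrong. It is *misled* if it is wrong and not audited. It is *passed* if lines 4–6 do not end the episode.

**The good event.** There are at most $T+(m+1)(J+1)^2$ measurements. By the Gaussian tail bound, with probability at least $1-\delta/2$ each has error at most its level.

Next, let $\xi_i$ be adapted Bernoulli variables with conditional means $p_i$. The processes $\exp\sum_i(\xi_i-(e-1)p_i)$ and $\exp\sum_i((1-e^{-1})p_i-\xi_i)$ are supermartingales. By Ville's inequality, each of
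$$\sum_i\xi_i\le2\sum_ip_i+L,\qquad\sum_ip_i\le2\sum_i\xi_i+2L\tag{4}$$
holds for all partial sums with probability at least $1-e^{-L}$. We apply (4), with $L=\log(4(J+2)/\delta)$, to the audit coins of each level and to the audit coins of the wrong steps. The latter is valid because whether a step is wrong is determined before its coin is tossed.

All these events hold together with probability at least $1-\delta$, and we assume them from now on. Lemma 3.2 gives $u_{h,P}\ge h$ on $P$. Hence (3) is well defined, and its maximizer satisfies $u_{f,P}(x)\ge f(x^*)$.

**Number of reports.** Put
$$K\triangleq\min\{(m/\epsilon^2)^{d/(2\nu+d)},\,w^{-d}\}\ge1.$$
Consider a level-$\Delta$ leaf $Q$ with $\max_cE_Q(c)\le\Delta$. By Lemma 3.2, its version space for $c$ always contains $p_c$. Let $V^0$ be the version space on $Q$ obtained by cutting with $y=0$ at the inputs reported to this leaf.

At a new report at $x$, some constraint $c$ has a predicting polynomial $p$ with
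$$|p(x)-p_c(x)|>(b-3)\Delta=2a\Delta.$$
Both $p$ and $p_c$ survived the earlier cuts, so $(p-p_c)/2\in V^0$. The new cut of $V^0$ is therefore deep for the zero function, whichever constraint caused the report. By Lemma 3.2, $Q$ receives at most $n_0$ reports and is never split.

Thus every split cube has $\max_cE_Q(c)>\epsilon$, which also forces its side to exceed $w$. By Lemma 3.1 there are $O(K)$ such cubes. Each predictor therefore creates $O(K)$ leaves, and the total number of reports is $\tilde O(K)$.

**Misled steps.** An audited wrong step ends with a report, at its own level or a coarser one. By (4), the sum of $\pi_\Delta$ over all wrong steps is $\tilde O(K)$. A misled step has $\pi_\Delta<1$, so $\pi_\Delta=\Delta/(m\epsilon)$. Therefore
$$\#\{\text{misled steps}\}\le\sum_{\text{misled steps}}\Delta/\epsilon=\tilde O(mK).\tag{5}$$

**Regret of an input.** Suppose that the level-$\Delta$ step is passed and its prediction is right. Line 5 gives $g_c(x)\le(\tau+b)\Delta$ for all $c$. Line 6 gives $f(x^*)-f(x)\le(\tau+1)\Delta$. With $C_1\triangleq2(\tau+b)$, it follows that
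$$r(x)\le C_1\Delta\quad\text{if }\Delta=1\text{, or if step }2\Delta\text{ was passed with a right prediction.}\tag{6}$$

**Number of episodes.** Every cut in line 6 is deep, because
$$\max_{p\in V_{f,P}}p(x)-f(x)>(\tau-2)\Delta\ge a\Delta.$$
Now consider a cut in line 5 in a step that is not misled. The prediction is right, so the chosen constraint has $g_c(x)>(\tau-\kappa-b)\Delta=(a+2)\Delta$. By (3), some $p\in V_{c,P}$ has $p(x)\ge\lambda_c-\epsilon$. So this cut is deep as well. By Lemma 3.2, the number of deep cuts is at most $n_0(w^{-d}+\sum_P|W_P|)$, where $W_P$ denotes the final working set.

Every episode ends with a report, ends in a misled step, ends with a deep cut, or passes all its steps. An episode of the last kind uses at least $\epsilon^{-2}$ queries, so there are at most $T\epsilon^2+1$ of them. Using (5) and (6), App. C proves
$$\sum_P|W_P|=\tilde O(N_\epsilon),\qquad N_\epsilon\triangleq w^{-d}+mK+\mathbb 1_{\nu>2}\,mw^{\theta-d}.\tag{7}$$
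The number of episodes is therefore $N_{\rm ep}=\tilde O(T\epsilon^2+N_\epsilon)$.

**Regret of the audits.** An audit reaches round $\Delta'<1$ only if round $2\Delta'$ made no report, so the level-$2\Delta'$ prediction is right. Step $2\Delta'$ has also been passed. By (6), $r(x)\le C_1\Delta'$ in every round $\Delta'$ that is reached.

An audit in a level-$\Delta$ step thus has regret at most $\sum_{\Delta'\ge\Delta}mn_{\Delta'}C_1\Delta'=\tilde O(m/\Delta)$. By (4), there are at most $2\pi_\Delta N_{\rm ep}+L$ such audits. Summing over levels, all audits together have regret $\tilde O((N_{\rm ep}+m)/\epsilon)$.

**Regret of the tests.** Lines 5 and 6 make at most one measurement per step. A passed step that is not misled is right. Hence (6) applies to every step of an episode up to and including its first misled step, if there is one. These steps have regret at most $\sum_\Delta n_\Delta C_1\Delta=\tilde O(1/\epsilon)$ per episode.

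If the first misled step has level $\Delta$, then $r(x)\le C_1\Delta$, and the later tests in that episode have regret $\tilde O(\Delta/\epsilon^2)$. By (5), these terms sum to $\tilde O(mK/\epsilon)$. Altogether,
$$R_T=\tilde O(T\epsilon+N_\epsilon/\epsilon).$$

**Choice of $\epsilon$.** The conditions $\epsilon\ge\epsilon_0$, $\epsilon\ge\epsilon_1$ and $\epsilon\ge\epsilon_2$ say, respectively, that
$$\epsilon^{-d/\nu},\qquad m\min\big\{(m/\epsilon^2)^{d/(2\nu+d)},\epsilon^{-d/\nu}\big\},\qquad\mathbb 1_{\nu>2}\,m\epsilon^{-(d-\theta)/\nu}\tag{8}$$
are at most $T\epsilon^2$. Hence $N_\epsilon=\tilde O(T\epsilon^2)$ and $R_T=\tilde O(T\epsilon)$.

Finally, the failure probabilities of the restarts sum to $\delta$. By time $T$, at most $1+\log_2T$ runs have begun, each with horizon at most $T$. Since each $T\epsilon_i$ is nondecreasing in $T$, the theorem follows. $\square$

## C Size of the Working Sets

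We prove (7). An *insertion* is the addition of a new constraint to some $W_P$. By (5), only $\tilde O(mK)$ insertions occur in episodes that contain a misled step. Fix a level $\Delta$, and list the other insertions at this level as $(x_i,c_i,P_i)$. Write $g_i\triangleq g_{c_i}$.

The predictions at these insertions are right, and $c_i$ was chosen without a bonus. Hence $g_i(x_i)-g_c(x_i)\ge-2b\Delta$ for all $c$, and the difference is at least $(\kappa-2b)\Delta$ if $c$ was already in $W_{P_i}$. Also, $0\le g_i(x_i)\le C_1\Delta$ by line 5 and (6).

For $\nu\le2$, let $\tilde g_c\triangleq\lambda_c-\tilde c$, with $\tilde c$ from Lemma 3.1(ii) at $\ell=w$. For $\nu>2$, let $\tilde g_c\triangleq g_c$, which is $C^2$ by Sobolev embedding. In both cases $\|\tilde g_c-g_c\|_\infty\le\Delta$. For $i\ne j$, put
$$S_{ij}\triangleq\tilde g_i(x_i)-\tilde g_j(x_i)+\tilde g_j(x_j)-\tilde g_i(x_j).$$
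Since $\kappa=4b+6$,
$$S_{ij}\ge-(4b+4)\Delta,\qquad\text{and}\qquad S_{ij}\ge2\Delta\ \text{ if }P_i=P_j.\tag{9}$$

Let $\Lambda\triangleq\Delta/w^2\ge w^{\nu-2}$. For a dyadic $\rho\in[w,1]$, call $x$ *$\rho$-flat* for $c$ if
$$|\nabla\tilde g_c(x)|\le\Lambda\rho\qquad\text{and}\qquad\|\nabla^2\tilde g_c\|\le\Lambda\ \text{ on the closed ball }\mathbb B(x,2\rho).$$

### C.1 Flat Insertions

Fix $\rho$, and consider the insertions for which $x_i$ is $\rho$-flat for $c_i$. Put
$$z_i\triangleq x_i+\nabla\tilde g_i(x_i)/(2\Lambda)\in[-\tfrac12,\tfrac32]^d.$$
Suppose that $|z_i-z_j|\le w$, and let $v=x_j-x_i$. Then $|v|\le w+\rho\le2\rho$, so Taylor's theorem applies at both $x_i$ and $x_j$:
$$\begin{aligned}S_{ij}&\le\big(\nabla\tilde g_j(x_j)-\nabla\tilde g_i(x_i)\big)\cdot v+\Lambda|v|^2\\&=2\Lambda(z_j-z_i)\cdot v-\Lambda|v|^2\ \le\ \Delta\big(1-(|v|/w-1)^2\big).\end{aligned}$$
Comparing with (9) shows that $P_i\ne P_j$ and $|v|=O(w)$. Thus any set of diameter $w$ contains $z_i$ for only $O(1)$ indices $i$, and there are $O(w^{-d})$ such insertions.

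Summing over $\rho$ and $\Delta$ gives $\tilde O(w^{-d})$ flat insertions. If $\nu\le2$, every point is $1$-flat by Lemma 3.1(ii) and the choice of $w$, so (7) follows.

### C.2 Remaining Insertions When $\nu>2$

Each pair $(c,P)$ is inserted at most once, so the next lemma completes the proof of (7).

**Lemma C.1.** *Fix $c$ and write $g=g_c$. Let $Y$ be the set of $x\in[0,1]^d$ with $|g(x)|\le C_1\Lambda w^2$ that are not $\rho$-flat for any dyadic $\rho\in[w,1]$. Then $Y$ is covered by $\tilde O(w^{\theta-d})$ balls of radius $w$.*

*Proof.* We use two covering facts.

(F1) The zero set of a nonzero polynomial of bounded degree, inside a cube of side $\ell$, is covered by $O(1+(\ell/\rho)^{d-1})$ balls of radius $\rho$. This holds because its $\rho$-neighbourhood has volume $O(\rho\ell^{d-1})$ for $\rho\le\ell$ (Wongkew, 1993).

(F2) Suppose that $|\nabla\psi-v|\le|v|/2$ on a ball of radius $R$, with $v\ne0$. For a constant $C$, the part of the ball where $|\psi|\le Ct|v|$ is covered by $O(1+(R/t)^{d-1})$ balls of radius $t$. To see this, split the difference of two such points into components $z_\parallel$ along $v$ and $z_\perp$ orthogonal to $v$. The mean value theorem gives $|z_\parallel|\le4Ct+|z_\perp|$. So each tube of radius $t$ parallel to $v$ meets the set in diameter $O(t)$.

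**A set away from which the Hessian is nearly constant.** Let $\psi$ be an entry of $\nabla^2g$. It has $H^{s-2}$ norm at most $B$, and $\|\psi\|_\infty=O(1)$. Put $\mu=1/(24d)$ and $\eta=\mu\Lambda$. Starting from $[0,1]^d$, split each dyadic cube as long as $E_Q(\psi)>\eta$.

Since $(\nu-2)/(s-2)=1-\theta$, Lemma 3.1(i) shows that the resulting partition has $n=O(w^{-d(1-\theta)})$ cubes. Each cube $Q$ has a polynomial $p_Q\in\Pi$ with $\|\psi-p_Q\|_Q\le\eta$. Let $Z$ be the union, over all entries $\psi$, of the boundaries of these cubes and of the level sets
$$\{x\in Q:p_Q(x)=\pm\eta(1+\mu)^k\},\qquad k=0,1,2,\dots,$$
of the nonconstant $p_Q$. In each cube, only $O(\log(e/w))$ of these level sets are nonempty.

The side lengths satisfy $\sum_Q\ell_Q^{d-1}\le n^{1/d}$ by Hölder's inequality. For $\rho\le1$, (F1) therefore covers $Z$ by $\tilde O(n+n^{1/d}\rho^{1-d})$ balls of radius $\rho$. The whole unit cube needs only $O(\rho^{-d})$ balls, and $\min\{n,\rho^{-d}\}\le n^{1/d}\rho^{1-d}$. Hence
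$$Z\text{ is covered by }\tilde O(w^{\theta-1}\rho^{1-d})\text{ balls of radius }\rho.\tag{10}$$

A ball centred at $x_0\in[0,1]^d$ that avoids $Z$ lies in one cube $Q$ of each partition. On that ball, $p_Q$ is constant or stays between consecutive levels, so $|\psi(x)-\psi(x_0)|\le5\eta+\mu|\psi(x_0)|$. The operator norm of a matrix is at most $d$ times its largest absolute entry. On the ball we therefore have
$$\|\nabla^2g(x)-M\|\le\Lambda'/4,\qquad\text{where }M\triangleq\nabla^2g(x_0),\quad\Lambda'\triangleq\max\{\Lambda,\|M\|\}.\tag{11}$$

**Covering $Y$.** By (10), the points within $4w$ of $Z$ need $\tilde O(w^{\theta-d})$ balls of radius $w$. For dyadic $\rho\in[w,1]$, consider the points of $Y$ whose distance from $Z$ lies in $[4\rho,8\rho)$. By (10), they are covered by $\tilde O(w^{\theta-1}\rho^{1-d})$ balls $\mathbb B(x_0,\rho)$ centred at such points. Inequality (11) holds on $\mathbb B(x_0,3\rho)$. It remains to cover $Y\cap\mathbb B(x_0,\rho)$ by $\tilde O((\rho/w)^{d-1})$ balls of radius $w$.

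For $x$ in this set, let $t(x)$ be the largest dyadic $t\in[w,\rho]$ with $|\nabla g(x)|\ge\Lambda't$, or $w$ if there is none. Let $Y_t$ be the set of these $x$ with $t(x)=t$.

We claim that $Y_t$ is covered by $O((\rho/t)^{d-1})$ balls of radius $t$. This is trivial if $t=\rho$ or $Y_t$ is empty. Otherwise, each $x\in Y_t$ has $|\nabla g(x)|<2\Lambda't\le\Lambda'\rho$. If $\|M\|\le3\Lambda/4$, then $\Lambda'=\Lambda$ and (11) makes $x$ $\rho$-flat, a contradiction. So $\|M\|\ge3\Lambda'/4$. Choose a unit vector $u$ with $|Mu|=\|M\|$. By (11), fact (F2) applies to $\psi=u\cdot\nabla g$ and $v=Mu$, which proves the claim.

This settles $t=w$. For $t>w$, cover $Y_t$ by $O((\rho/t)^{d-1})$ balls $\mathbb B(x_1,t/4)$ with $x_1\in Y_t$. For each of them, $v=\nabla g(x_1)$ has $|v|\ge\Lambda't$. On the ball, (11) gives $|\nabla g-v|\le5\Lambda't/16\le|v|/2$. On $Y$, we have $|g|\le C_1\Lambda w^2\le C_1w|v|$. By (F2), the part of $Y$ in this ball needs $O((t/w)^{d-1})$ balls of radius $w$. Summing over the logarithmically many $t$ and $\rho$ finishes the proof. $\square$

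## D Proof of Theorem 3.4

Scarlett et al. (2017) prove that unconstrained optimization over a Matérn RKHS ball on $[0,1]^d$, with Gaussian noise, has minimax expected regret $\Omega(T\epsilon_0)$. Constraints that are identically zero with threshold zero can be added to any instance, and their observations can be simulated. Hence $R^*_{T,m}=\Omega(T\epsilon_0)$, and $R^*_{T,m}$ is nondecreasing in $m$.

Below, $f=0$ and all $\lambda_c=0$, so that $c=-g_c$. Fix an algorithm. We also run it on infeasible reference instances, only for comparison. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. For $\ell\le1$, let $\phi_z(x)\triangleq\phi((x-z)/\ell)$, with support $U_z$.

For centres on a grid of spacing $\ell$, each point lies in at most $2^d$ supports. A sum of $n$ such bumps thus has squared $H^k$ norm $O(n\ell^{d-2k})$ for each integer $k\ge0$. By interpolation,
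$$\Big\|\sum_{i=1}^n\phi_{z_i}\Big\|_{H^s}^2=O(n\ell^{-2\nu}).\tag{12}$$

### D.1 A Hidden Violated Constraint in Each Cube

Put
$$N_0\triangleq T\epsilon_1^2/m=\min\big\{T^{d/(2\nu+2d)},(T/m)^{d/(2\nu+d)}\big\}\ge1,\qquad\epsilon\triangleq c_0\epsilon_1/\sqrt{\log(4m)},$$
where $c_0$ is a small constant. Divide $[0,1]^d$ into $N=\ell^{-d}$ cubes, with $1/\ell=\lceil32N_0^{1/d}\rceil$. Give each centre $z$ an independent uniform label $j(z)\in\mathcal C$.

The reference instance, with law $\mathbb P_j$, has $g_c=\epsilon\sum_{z:j(z)=c}\phi_z$. The instance $(j,z)$, with law $\mathbb P_{j,z}$, omits the bump at $z$. In that instance, $z$ is feasible and $r\ge\epsilon$ outside $U_z$.

**Norms.** By (4), with probability at least $3/4$ each label is used at most $2N/m+\log(4m)$ times. Call such a labelling *balanced*. By (12), the squared norms are then at most a constant times
$$c_0^2\epsilon_1^2N_0^{2\nu/d}\Big(\frac{N_0}m+1\Big)=c_0^2\Big(\frac{N_0^{(2\nu+2d)/d}}T+\frac{mN_0^{(2\nu+d)/d}}T\Big)\le2c_0^2.$$
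So, for small $c_0$, every instance $(j,z)$ with balanced $j$ is admissible.

**Information.** Let $n=8\cdot2^dT/N$, which is at most $T/(2N_0)\le T/2$. Let $\mathcal A_z$ be the event that more than $n$ queries fall in $U_z$. At most $2^dT/n=N/8$ of these events occur together. Hence the average of $\mathbb P_j(\mathcal A_z)$ over $z$ is at most $1/8$.

Stop the transcript when the $(\lfloor n\rfloor+1)$-th query in $U_z$ is chosen, before it is answered, or at time $T$ if there is no such query. The stopped transcript determines $\mathcal A_z$. By the chain rule, the divergence $\mathrm{KL}(\mathbb P_{j,z}\|\mathbb P_j)$ between stopped transcripts is at most
$$\frac{\epsilon^2}{2\sigma^2}\,\mathbb E_{j,z}\big[\text{number of answered queries to }j(z)\text{ in }U_z\big].$$
The law $\mathbb P_{j,z}$ does not depend on the label $j(z)$. Averaging over this label bounds the divergence by $\epsilon^2n/(2\sigma^2m)\le c_0^2/(4\sigma^2)$.

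For small $c_0$, Pinsker's and Jensen's inequalities show that the average of $\mathbb P_{j,z}(\mathcal A_z)$ over $(j,z)$ is at most $1/4$. Some balanced $j$ and some $z$ therefore have $\mathbb P_{j,z}(\mathcal A_z)\le1/3$. On that instance, $\mathbb ER_T\ge\epsilon T/3$. This proves (i).

### D.2 Constraints Violated on Thin Strips

Let $\nu>2$ and $m\ge2$. Suppose that $\epsilon m^2\le c_1$ for a small constant $c_1$. For a large constant $C_2$, put
$$L=C_2(\epsilon m^2)^{1/s},\qquad\ell=C_2\epsilon^{1/\nu}\le L,\qquad\omega=L/m.$$
We choose $c_1$ after $C_2$ so that $3\cdot2^dL\le1/16$. Index the constraints by $c\in\{0,\dots,m-1\}$. Writing $x^{(1)}$ for the first coordinate, the reference instance has
$$g_c(x)=\epsilon\Big(4-m^2\sin^2\frac{\pi(x^{(1)}/\omega-c)}m\Big),$$
multiplied by a fixed smooth cutoff that equals $1$ on $[0,1]^d$. The period is $L$, so interpolation gives $\|g_c\|_{H^s}=O(\epsilon m^2L^{-s})$. This is at most $B/2$ for large $C_2$.

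At any $x\in[0,1]^d$, take $c$ congruent modulo $m$ to the integer nearest $x^{(1)}/\omega$. Then $g_c(x)\ge(4-\pi^2/4)\epsilon\ge\epsilon$.

A *site* is a point of $[0,1]^d\cap(\omega\mathbb Z\times(\ell\mathbb Z)^{d-1})$. Since $m\sin(\pi/m)\ge2$, exactly one constraint is violated at a site $z$, and its violation is $4\epsilon$. Instance $z$ subtracts $4\epsilon\phi_z$ from that $g_c$. By (12), this bump has norm at most $B/2$ for large $C_2$. In instance $z$, the site $z$ is feasible and $r\ge\epsilon$ outside $U_z$. The number of sites is
$$N\ge\omega^{-1}\ell^{1-d}=\Omega\Big(\epsilon^{-d/\nu}\big(m\epsilon^{\theta/\nu}\big)^{1-2/s}\Big).$$

An input lies in $U_z$ for at most $2^{d-1}(2\ell/\omega+1)\le N/16$ sites. Under the reference law, the probability that more than $T/2$ queries fall in $U_z$ therefore averages to at most $1/8$ over $z$.

Sites that violate the same constraint have first coordinates spaced $L\ge\ell$ apart. So a query $(x,c)$ is affected by at most $2^d$ of the instances. The KL divergence from the reference law to instance $z$ thus averages to $O(T\epsilon^2/N)$. By Pinsker's inequality, for a small constant $c_2$, some instance has $\mathbb ER_T\ge\epsilon T/3$ whenever
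$$\epsilon m^2\le c_1\qquad\text{and}\qquad T\epsilon^{2+d/\nu}\le c_2\big(m\epsilon^{\theta/\nu}\big)^{1-2/s}.\tag{13}$$

Now let $m=\lceil T^\alpha\rceil$ with $\alpha>\theta/(2\nu+d)$. Since $\theta<1<\nu/2$, monotonicity in $m$ lets us assume that $\alpha<\nu/(4\nu+2d)$. At $\epsilon=\epsilon_0$, both inequalities in (13) hold with a positive power of $T$ to spare. They therefore hold at $\epsilon=T^\zeta\epsilon_0$ for some $\zeta>0$ and all large $T$. This proves (ii). $\square$

## E Proof of Corollary 3.5

Theorem 3.3 with $\delta=1/(2T)$, together with $r\le2$, gives $R^*_{T,m}=\tilde O(T\max_i\epsilon_i)$. This matches Theorem 3.4(i) whenever $\epsilon_2\le\max\{\epsilon_0,\epsilon_1\}$, and in particular when $\nu\le2$.

For $\nu>2$, the cases listed in (a) are exactly those with $\theta\ge\theta_0$. Observe that
$$m\epsilon^{-(d-\theta_0)/\nu}=\Big(m(m/\epsilon^2)^{\frac d{2\nu+d}}\Big)^{\frac{2\nu+d}{2\nu+2d}}\Big(\epsilon^{-d/\nu}\Big)^{\frac d{2\nu+2d}}.$$
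For $\theta\ge\theta_0$ and $\epsilon\le1$, the third quantity in (8) is at most this weighted geometric mean. It is also at most $m\epsilon^{-d/\nu}$. Hence it is at most the larger of the first two quantities in (8), which gives $\epsilon_2\le\max\{\epsilon_0,\epsilon_1\}$.

The first entry of the minimum defining $\epsilon_1$ equals $\epsilon_0$ at $m=T^{\theta_0/(2\nu+d)}$, and it equals the second entry at $m=T^{d/(2\nu+2d)}$. This yields the three regimes. In the last regime, $\epsilon_2\le\epsilon_1$ for all $\nu$ and $d$. This proves (a).

For (b), if $\alpha\le\alpha^*$, then $\epsilon_1+\epsilon_2=O(\epsilon_0)$. If $\alpha>\theta_0/(2\nu+d)$, then $\epsilon_1/\epsilon_0$ grows polynomially in $T$, and Theorem 3.4(i) applies. If $\nu>2$ and $\alpha>\theta/(2\nu+d)$, Theorem 3.4(ii) applies. $\square$
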